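# The Price of a Concept Switch: Exact Error Exponents for Steering Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed concept switching asks for one intervention that turns source concepts into target concepts and leaves the targets and all unrelated concepts as they were. Existing optimality results concern affine maps and moment constraints, or assume that the concept label is known. We determine what an arbitrary nonlinear, randomized, label-free intervention can achieve when it must match whole distributions. For Gaussian concepts in general position, we find the exact Pareto frontier between the low-noise exponents of switching failure and of side effects, wherever the side-effect exponent is at least the failure exponent. Any number of concepts is allowed, and one end of the frontier has a closed form. Affine maps cannot make both errors vanish. The optimal intervention can be exponentially more reliable than the best detector of the source. The same method gives the error exponent of Le Cam's deficiency between repeated finite experiments with any number of hypotheses.

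## 1. Introduction

Activation steering controls a generative model by editing a hidden representation. A central use is to replace one concept by another: prompts about horses should produce motorcycles, while prompts about motorcycles or cows should behave as before. The edit sees only the activation and is not told which concept produced it.

Gaintseva et al. (2026) formulated this as a least-squares problem under a cross-covariance constraint. Their solution, MidSteer, is optimal among affine maps for that problem. They evaluate it through empirical Pareto frontiers between the success of the switch and the damage to other concepts. This raises the question of where the true frontier lies, over all interventions and all downstream observers.

Protected concepts make the question hard. If two concepts must stay unchanged, the intervention must keep essentially all the information that separates them. The strict divergence inequalities behind large-sample comparison of statistical experiments then hold with equality, so those criteria do not apply.

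Our **contributions** are:

- We determine the **optimal frontier of error exponents** for directed switching of Gaussian concepts, with matching upper and lower bounds (Theorem 4.4).
- We give a **closed form for the unavoidable side effect** of a successful switch (Corollary 4.5).
- We show that **affine steering has non-vanishing error**, and identify when steering is **more reliable than detection** (Proposition 4.1, Corollary 4.6).
- Without Gaussian assumptions, we find the **error exponent for converting token distributions**, at all but countably many length ratios (Theorem 4.7).

## 2. Related Work

**Affine erasure and switching.** LEACE (Belrose et al., 2023) removes linear information about a concept at minimal cost. Holstege et al. (2025) also preserve covariance with a task label. LEACE-Switch and MidSteer (Gaintseva et al., 2026) treat symmetric and directed switching. We take the directed task from that paper and replace its moment constraint by closeness of distributions.

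**Gated and nonlinear steering.** Singh et al. (2024) derive optimal maps that use the concept label, which they estimate with a classifier. Lee et al. (2025) add a steering vector only when a detector fires. Simai et al. (2026) develop nonlinear erasure and steering. Our lower bounds cover every such rule that acts on the activation alone.

**Comparison of experiments.** Mapping several distributions to prescribed ones with one kernel is the problem of Blackwell (1953). The least error is the deficiency of Le Cam (1964). Hansen and Torgersen (1974) characterize zero deficiency for linear Gaussian models. Mu et al. (2021), Farooq et al. (2024) and Haapasalo (2026) give Rényi-divergence conditions for exact conversion in large samples. Exponential error rates are known when the target is perfect information (Chernoff, 1952; Torgersen, 1981) and for pairs of states (Lipka-Bartosik et al., 2024). The idea of cancelling a classifier's mistakes in the output law appears in the rejection kernels of Brennan et al. (2018) and in Farooq et al. (2024, Lemma 12).

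**In summary**, the closest results decide when conversion is exact, or treat two hypotheses or extreme targets. We know of no earlier formula for the general multi-hypothesis exponent, with or without hypotheses that must be preserved.

## 3. Preliminaries

### 3.1 Steering without labels

There are $k$ concepts, divided into nonempty sets of **sources** $S$ and **protected concepts** $U$. Each source $s$ has a target $t(s)\in U$, and we set $t(u)=u$ for $u\in U$. After whitening by the shared within-concept covariance, concept $j$ has activations
$$P_j=N(\mu_j,\sigma^2I)\quad\text{on }\mathbb R^d .$$
Its desired law is $Q_j=P_{t(j)}$, with centre $\nu_j=\mu_{t(j)}$.

A **steering rule** is any Markov kernel $K$ on $\mathbb R^d$. Its **failure** and **side effect** are
$$\mathrm{fail}(K)=\max_{s\in S}\|KP_s-Q_s\|,\qquad \mathrm{side}(K)=\max_{u\in U}\|KP_u-P_u\|,$$
where $\|\cdot\|$ is the total variation norm. By data processing, these bound the errors in the output law of any generator or probe that reads only the steered activation.

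A pair $(F,E)$ is **achievable** if there are rules $K_\sigma$ such that, as $\sigma\to0$,
$$\mathrm{fail}(K_\sigma)\le e^{-(F-o(1))/\sigma^2},\qquad \mathrm{side}(K_\sigma)\le e^{-(E-o(1))/\sigma^2}.$$

### 3.2 Geometry of the concepts

Write $[z]_E=\min(z,E)$ and
$$a_j(x)=\tfrac12|x-\mu_j|^2,\qquad b_j(y)=\tfrac12|y-\nu_j|^2,\qquad \underline a=\min_{u\in U}a_u,$$
$$D_{ij}=|\mu_i-\mu_j|^2-|\nu_i-\nu_j|^2 .$$
For $C\subseteq U$, let $V_C=\mathrm{span}\{\mu_u-\mu_v:u,v\in C\}$.

The concepts are in **general position** if:

- **(G0)** the centres are affinely independent;
- **(G1)** $D_{sj}\ne0$ for every source $s$ and every $j\neq s$;
- **(G2)** $\langle\mu_s-\nu_s,\mu_u-\mu_v\rangle\ne0$ for every source $s$ and all distinct $u,v\in U$.

When $d\ge k-1$, these conditions hold for Lebesgue-almost every choice of centres.

## 4. Theoretical Results

We first identify the limitation of affine rules. We then state the optimal frontier, draw two explicit consequences, and turn to non-Gaussian distributions.

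### 4.1 The limit of affine steering

An affine rule has the form $x\mapsto Ax+\zeta$, where $\zeta$ is a constant or a random vector independent of the input. This includes MidSteer at every steering strength.

**Proposition 4.1.** *If $\mu_s-\nu_s\perp V_U$ for every source, then some affine rule has zero failure and zero side effect. Otherwise, the least value of $\max(\mathrm{fail},\mathrm{side})$ over affine rules stays bounded away from zero as $\sigma\to0$.*

See Appendix A.1. In general position, the second case holds as soon as two concepts are protected.

### 4.2 Optimal concept switching

Fix $0<F\le E<\infty$. Put $E_j=F$ for sources and $E_j=E$ for protected concepts.

A triple $(x,y,c)$ with $c\ge0$ stands for sending $x$ to $y$ with probability $e^{-c/\sigma^2}$. It carries mass of order $e^{-(a_j(x)+c)/\sigma^2}$ of concept $j$. Define
$$\gamma=\underline a(x)+c-\underline a(y).$$
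The triple therefore delivers a fraction of about $e^{-\gamma/\sigma^2}$ of the protected mass required at $y$.

**Definition 4.2 (Move).** A triple $(x,y,c)$ with $c\geq0$ is a *move* if
$$[a_u(x)+c]_E=[a_u(y)+\gamma]_E\quad\text{for all }u\in U,\tag{M1}$$
$$a_j(x)+c\ge[b_j(y)]_{E_j}\quad\text{for all }j.\tag{M2}$$

Up to the tolerated error, (M1) says that the protected concepts arrive in the correct proportions. Condition (M2) says that no concept overfills the destination.

**Definition 4.3 (Feasibility).** The pair $(F,E)$ is *feasible* if:

- **(C1)** for every $x$ there is a move $(x,y,0)$;
- **(C2)** for every source $s$ and every $y$ with $b_s(y)<F$, there is a move with $a_s(x)+c=b_s(y)$.

We say that the move in (C2) *supplies* $s$ at $y$.

**Theorem 4.4 (Optimal frontier of concept switching).** *Let the concepts be in general position and let $0<F\le E<\infty$. Then $(F,E)$ is achievable if and only if it is feasible.*

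*The achieving rules can be chosen to return a protected input unchanged with probability $1-o(1)$. Feasibility is necessary even without general position, and even if the error bounds hold only along a sequence $\sigma\to0$.*

The proof occupies Appendices A.2 and A.3. The theorem replaces an optimization over all kernels by two pointwise conditions. They are first-order statements about quadratic polynomials, so the achievable region is semialgebraic.

**Connection with MidSteer.** MidSteer applies one affine map to every input. The optimal rule sends typical source activations to their target and usually leaves protected activations alone. It adds exponentially rare moves that repair the errors caused by ambiguous inputs.

**Scope of the theorem.** The result is asymptotic, with fixed centres and a shared covariance. It does not cover $F>E$. The rules are randomized and nonlinear, and we do not claim that they are efficient or can be folded into weights. Some condition like (G2) is needed in the next corollary, since Proposition 4.1 gives zero error in the orthogonal case.

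### 4.3 The unavoidable side effect

Suppose that we only require the failure to tend to zero.

**Corollary 4.5.** *Assume general position and $|U|\ge2$, and put*
$$E_0=\frac12\,\min_{s\in S}\ \min_{v\in U\setminus\{t(s)\}}\ \min\Big\{|\mu_s-\mu_v|^2,\ |\mu_s-\nu_s|^2+|\nu_s-\mu_v|^2\Big\}.$$
*For every $0<E<E_0$, some pair $(F,E)$ with $F>0$ is achievable. No family of rules with vanishing failure has side-effect exponent greater than $E_0$.*

See Appendix A.4. The first term accounts for inputs of concept $v$ that resemble the source. The second arises because target inputs that resemble the source are moved as well, and they displace mass of concept $v$ near the target.

### 4.4 Steering versus detection

Now weigh the two errors equally, and let $E^*$ be the supremum of the $E$ for which $(E,E)$ is achievable. Consider one source $s$ whose unique nearest protected concept $u$ lies at distance $\Delta$. The best detector of the source has error exponent $\Delta^2/8$ (Chernoff, 1952).

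**Corollary 4.6.** *Assume general position.*

1. *We have $E^*\ge\Delta^2/8$. Equality holds if and only if $\nu_s$ is at distance at least $\Delta/2$ from the Voronoi cell of $\mu_u$ among the protected centres.*
2. *Let $h$ and $g$ be the lengths of the components of $\mu_s-\nu_s$ in $V_U$ and $V_U^\perp$. Then*
$$E^*\ge\tfrac12\big(g-\sqrt{2gh+h^2}\big)_+^2 .$$

See Appendix A.5. Since $\Delta^2\le g^2+h^2$, the ratio of $E^*$ to the detection exponent is at least $4-o(1)$ as $h/g\to0$. The switching error is then roughly the fourth power of the detection error, or smaller.

### 4.5 Beyond Gaussian representations

In this subsection, concept $j$ emits $n$ independent tokens from a law $P_j$. They must be converted into $\lfloor Rn\rfloor$ independent tokens from an arbitrary law $Q_j$. The alphabets are finite, all probabilities are positive, and the $P_j$ are distinct. The least error is Le Cam's deficiency
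$$\delta_n(R)=\min_K\max_j\big\|KP_j^{\otimes n}-Q_j^{\otimes\lfloor Rn\rfloor}\big\|.$$

Let $x,y$ range over probability vectors, and set
$$a_j(x)=\mathrm{KL}(x\|P_j),\qquad b_j(y)=R\,\mathrm{KL}(y\|Q_j).$$
Treat every concept as a source and define moves by (M2) alone. Let $F^*(R)\in[0,\infty]$ be the supremum of the $F\geq0$ satisfying (C1) and (C2).

**Theorem 4.7 (Error exponent of the deficiency).** *For all but countably many $R>0$,*
$$\lim_{n\to\infty}-\frac1n\log\delta_n(R)=F^*(R).$$
*More precisely, $F^*(R)/R$ is nonincreasing, and the formula holds wherever it is right-continuous.*

See Appendix A.6.

## 5. Worked Example

We report exact values in place of experiments. Put the target at $(0,0)$ and one unrelated concept at $(4,0)$.

A detector that catches the source with probability tending to one has false-alarm exponent at most $\Delta^2/2$, by Stein's lemma. The table compares this with the optimal side-effect exponent.

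| Source | Nearest protected concept | Detector: $\Delta^2/2$ | Optimal rule: $E_0$ |
|---|---|---|---|
| $(3,2)$ | unrelated | 2.5 | 2.5 |
| $(1,2)$ | target | 2.5 | 6.5 |
| $(-1,2)$ | target | 2.5 | 10.5 |

Affine rules have non-vanishing error in every row. The gain over detection appears when the source is closest to its own target.

## 6. Conclusion

For Gaussian concepts, the trade-off between switching and preservation has an exact description at the exponential scale. Every input needs a permissible destination, and every required output needs a permissible origin. These conditions yield a closed-form side-effect exponent and separate optimal steering from affine and detection-limited steering. Unequal covariances, degenerate configurations and efficient implementations remain open.

## Impact Statement

These results describe how much collateral change a steering intervention must cause in an idealized model. They do not certify any deployed system. Rules with very small side effects could also make a harmful intervention harder to detect.

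## Appendix A. Theorem Proofs

In A.1–A.5, put $n=\sigma^{-2}$ and $Z=(2\pi/n)^{d/2}$. The densities are $p_j=Z^{-1}e^{-na_j}$ and $q_j=Z^{-1}e^{-nb_j}$.

We use two standard results.

- **Convex alternative** (Fan et al., 1957). Given finitely many convex functions on a convex set, either they are all negative at some point, or a nontrivial nonnegative combination of them is nonnegative everywhere.
- **Kantorovich–Rubinstein duality** (Villani, 2009, Chapter 5). For a bounded continuous pseudometric, the optimal transport cost between finite measures $\alpha,\beta$ of equal mass is attained. It equals $\sup\int f\,d(\alpha-\beta)$ over 1-Lipschitz $f$, and so depends only on $\alpha-\beta$.

### A.1 Proof of Proposition 4.1 (affine steering)

In the orthogonal case, let $A$ be the projection onto $V_U$. Take $\zeta\sim N((I-A)\mu_u,\sigma^2(I-A))$ for any $u\in U$. This rule maps each $P_j$ to $Q_j$.

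Conversely, suppose both errors tend to zero along a sequence $\sigma\to0$. With $G$ standard Gaussian, the law of
$$AG+(\zeta+A\mu_j-\nu_j)/\sigma$$
tends to $N(0,I)$ in total variation for each $j$. Its characteristic function converges uniformly and has modulus at most $e^{-|A^\top\xi|^2/2}$. Hence $\limsup\|A\|_{\rm op}\le1$.

These $k$ laws are translates of one another with the same limit, so $A(\mu_i-\mu_j)\to\nu_i-\nu_j$. A limit point $A_0$ is therefore a contraction that fixes $V_U$ pointwise and annihilates each $\mu_s-\nu_s$. A contraction with $A_0v=v$ also has $A_0^\top v=v$. Thus
$$\langle\mu_s-\nu_s,v\rangle=\langle A_0(\mu_s-\nu_s),v\rangle=0\qquad(v\in V_U).\qquad\blacksquare$$

### A.2 Proof of Theorem 4.4 (necessity)

Suppose the error bounds hold along a sequence. Tile $\mathbb R^d$ by cubes of side $1/n$.

Call $(x,y,c)$ a *limit triple* if, along a subsequence, there are cubes $A_n\to x$ and $B_n\to y$ such that the average of $K(\cdot,B_n)$ over $A_n$ is $e^{-n(c+o(1))}$. The mass of concept $j$ sent from $A_n$ to $B_n$ is then $e^{-n(a_j(x)+c+o(1))}$.

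**Limit triples satisfy (M2).** That mass is at most $Q_j(B_n)+e^{-n(E_j-o(1))}$. Take logarithms.

**Limit triples satisfy (M1).** Put $\gamma_u=a_u(x)+c-a_u(y)$ for $u\in U$. We first show
$$\gamma_u<\gamma_v\quad\Longrightarrow\quad\gamma_u+\max\{a_u(y),a_v(y)\}\ge E.\tag{1}$$

If $\gamma_u<\gamma_v$, choose $l$ with $(a_v-a_u)(y)<l<(a_v-a_u)(x)$. Let $H=\{p_u>e^{nl}p_v\}$. The side-effect bound gives
$$\int(p_u-e^{nl}p_v)(z)\,\big(1_H(z)-K(z,H)\big)\,dz\le(1+e^{nl})\,e^{-n(E-o(1))}.$$
The integrand is nonnegative everywhere. For large $n$, the cube $B_n$ misses $H$, and on $A_n$ the integrand is at least $\frac12p_u(z)K(z,B_n)$. Hence $a_u(x)+c\ge E-l_+$. Letting $l$ decrease to $(a_v-a_u)(y)$ proves (1).

If $\underline a(x)+c\ge E$, both sides of (M1) equal $E$. Otherwise choose $u$ with $a_u(x)+c<E$, and consider any $v\in U$.

- If $\gamma_v>\gamma_u$, then (1) gives $a_v(x)+c>a_v(y)+\gamma_u\ge E$.
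- If $\gamma_v<\gamma_u$, then (1) with the roles exchanged gives $a_v(y)+\gamma_u>a_v(x)+c\ge E$.

Thus $[a_v(x)+c]_E=[a_v(y)+\gamma_u]_E$ for every $v$. Minimizing over $v$ shows that $\gamma_u=\gamma$, which proves (M1). This step used only the side-effect bound.

**There are enough limit triples.** Fix a ball $\mathcal B$ with $P_j(\mathcal B^c)\le e^{-n(E+1)}$ for all $j$ and large $n$. It meets polynomially many cubes.

For (C1), fix $x$. If $a_j(x)\ge E_j$ for all $j$, then $(x,x,0)$ is a move. Otherwise choose $j$ with $a_j(x)<E_j$, and take $A_n\ni x$. Since $KP_j(\mathcal B^c)=o(P_j(A_n))$, some cube meeting $\mathcal B$ receives an inverse-polynomial fraction of this mass. A subsequence gives a limit triple with $c=0$.

For (C2), let $b_s(y)<F$ and take $B_n\ni y$. Then $KP_s(B_n)=(1+o(1))Q_s(B_n)$, and a vanishing fraction of this mass comes from $\mathcal B^c$. Some cube meeting $\mathcal B$ contributes an inverse-polynomial fraction. A subsequence gives a limit triple with $a_s(x)+c=b_s(y)$. $\blacksquare$

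### A.3 Proof of Theorem 4.4 (sufficiency)

The argument has four steps:

1. Reduce to matching source densities up to a constant relative error.
2. Complete a partial rule so that it preserves the protected concepts.
3. Use general position to obtain strict inequalities.
4. Build the partial rule.

Call measurable functions $w_s$ *weights* if $\frac12\le w_s\le\frac32$ and $\int w_s\,dQ_s=1$.

**Lemma A.1 (Removing relative errors).** *Suppose that for every choice of weights there is a rule with side effect at most $\varepsilon$ and*
$$KP_s=(w_s+e_s)Q_s+N_s,\qquad |e_s|\le\tfrac18,\qquad\|N_s\|\le\varepsilon'\qquad(s\in S).$$
*Then a mixture of these rules has side effect at most $\varepsilon$ and failure at most $2\varepsilon'$.*

*Proof.* Conservation of mass gives $|\int e_s\,dQ_s|\le\varepsilon'$. Moving this mean into $N_s$, we may assume that $e_s$ has mean zero, $|e_s|\le\frac14$ and $\|N_s\|\le2\varepsilon'$.

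Start with $w_s^1=1$. Let $K^i$ be a rule for the weights $w^i$, and put $w_s^{i+1}=1-2e_s^i$, which are again weights. The series $\sum_{i\ge1}2^{-i}(w_s^i+e_s^i)$ telescopes to $1$. So $\sum_{i\ge1}2^{-i}K^i$ has the stated errors. $\square$

Let $M=\sum_{u\in U}P_u$, with density $m$. Put
$$\pi_u=p_u/m,\qquad\rho(x,y)=\sum_{u\in U}|\pi_u(x)-\pi_u(y)|.$$

**Lemma A.2 (Completion).** *Let $L$ be a sub-Markov kernel, and put $\ell(x)=L(x,\mathbb R^d)$. Suppose that $LM\le M$ and*
$$\iint\rho(x,y)\,L(x,dy)\,M(dx)\le\varepsilon,\qquad\int(1-\ell)\big(p_s-\tfrac1{16}q_s\big)_+\le\varepsilon'\quad(s\in S).$$
*Then there is a rule $K$ with side effect at most $2\varepsilon$ and*
$$KP_s=LP_s+e_sQ_s+N_s,\qquad0\le e_s\le\tfrac1{16},\qquad\|N_s\|\le\varepsilon+\varepsilon'.$$
*It moves a protected input with probability at most $2\|LM\|$.*

*Proof.* The measures $(1-\ell)M$ and $M-LM$ have equal mass, and their difference is $LM-\ell M$. Keep their common part in place and couple the remainders optimally for $\rho$. By duality, the cost equals the optimal cost between $\ell M$ and $LM$, which is at most $\varepsilon$.

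Let $K'$ be the kernel of this coupling, and set $K(x,\cdot)=L(x,\cdot)+(1-\ell(x))K'(x,\cdot)$. Then $KM=M$, the $M$-mass moved is at most $2\|LM\|$, and the total cost is at most $2\varepsilon$. For $|f|\le1$,
$$\int f\,d(KP_u-P_u)=\iint f(y)\big(\pi_u(x)-\pi_u(y)\big)K(x,dy)\,M(dx)\le2\varepsilon .$$

The nonnegative measure $KP_s-LP_s$ is at most $\frac1{16}KQ_s$ plus a measure of mass at most $\varepsilon'$. Since $Q_s$ is a protected law, $\|KQ_s-Q_s\|\le2\varepsilon$. This gives the decomposition. $\square$

Now assume that $(F,E)$ is feasible, and fix $0<\theta<1$. We use the following terms.

- Concept $j$ is *visible* in a move if $a_j(x)+c<E_j$.
- A triple is *safe* if $\gamma>0$ and, for some $C\subseteq U$,
$$y-x\perp V_C,\qquad\min\{a_u(x)+c,\ a_u(y)+\gamma\}>\theta E\quad(u\in U\setminus C).$$
- A triple *spares* a source $s$ if $a_s(x)+c>[b_s(y)]_{\theta F}$.
- A point $x$ is *clean* if $(x,x,0)$ spares every source.

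**Lemma A.3 (Strict moves).**

*(a) For each source $s$, the triple $(\mu_s,\nu_s,0)$ is safe with $V_C=\{0\}$ and spares every other source.*

*(b) If $x$ is not a source centre, then $x$ is clean or some safe triple $(x,y,0)$ spares every source.*

*(c) If $0<b_s(y)\le\theta F$, then some safe triple $(x,y,c)$ with $c=b_s(y)-a_s(x)>0$ spares every source other than $s$.*

*Proof.* We begin with three observations.

**First**, let $C$ be the set of visible protected concepts in a move. By (M1), $a_u(x)+c=a_u(y)+\gamma$ on $C$, and both sides are at least $E$ off $C$. In particular $y-x\perp V_C$.

Suppose also that $\underline a(y)<E$. Then every sufficiently close triple $(x',y',c')$ satisfying
$$y'-x'\perp V_C,\qquad a_u(x')+c'>a_u(y')\quad(u\in C)\tag{2}$$
is safe. Only the positivity of $\gamma$ needs checking. If $C\ne\emptyset$, both minima defining $\gamma$ are still attained in $C$, so (2) gives it. If $C=\emptyset$, then $\gamma\ge E-\underline a(y)>0$, and positivity persists nearby.

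**Second**, let $s$ be a source and $j\neq s$. Then
$$a_s(x)<E_s\ \text{ and }\ a_j(x)<E_j\ \text{ for some }x\quad\Longrightarrow\quad D_{sj}>0.\tag{3}$$
Indeed, project $x$ onto the segment $[\mu_s,\mu_j]$ and apply (C1) there. Condition (M2) and the triangle inequality give $D_{sj}\ge0$, and (G1) makes this strict.

**Third**, write $\mu_\alpha=\sum\alpha_j\mu_j$ and $\nu_\alpha=\sum\alpha_j\nu_j$. For real coefficients with $\sum\alpha_j=1$,
$$\sum_j\alpha_j\big(a_j(x)-b_j(y)\big)=\tfrac12|x-\mu_\alpha|^2-\tfrac12|y-\nu_\alpha|^2+\tfrac14\alpha^\top D\alpha.\tag{4}$$

Below, $V=V_C$, and $\Pi$ is the orthogonal projection onto $V$.

**(a)** Apply (C1) at $\mu_s$. By (M2), the destination is $\nu_s$. Then $\mu_s-\nu_s\perp V$, so $V=\{0\}$ by (G2). Every visible $j\ne s$ has $a_j(\mu_s)-b_j(\nu_s)=D_{sj}/2>0$ by (3). This gives (2) and spares the other visible sources. Invisible sources are spared because $F>\theta F$.

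**(b)** Take a move $(x,y_0,0)$ with visible set $J$, and put $C=J\cap U$. If $J$ contains no source, then $x$ is clean. Assume that it contains one, so that $\underline a(y_0)<F\le E$.

Suppose some $y_1\in x+V^\perp$ has $b_j(y_1)<a_j(x)$ for all $j\in J$. By convexity and (2), a point of the segment $(y_0,y_1]$ close to $y_0$ gives the required triple.

Otherwise, the convex alternative gives a probability vector $\alpha$ on $J$ with $\psi(x)\le0$, where
$$\psi(x')=\max_{y\in x'+V^\perp}\sum_j\alpha_j\big(a_j(x')-b_j(y)\big)=\tfrac12|x'-\mu_\alpha|^2-\tfrac12|\Pi(x'-\nu_\alpha)|^2+\tfrac14\alpha^\top D\alpha.$$
The differences $a_u(x')-b_u(y)$, $u\in C$, coincide when $y\in x'+V^\perp$. We may therefore assume that $\alpha$ charges at most one protected concept.

At points $x'$ near $x$, all of $J$ remains visible, so (C1) gives $\psi(x')\ge0$. Thus $x$ is a local minimum of $\psi$ with value zero. The vanishing gradient gives $x-\mu_\alpha=\Pi(x-\nu_\alpha)$, and hence
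$$x-\mu_\alpha\in V,\qquad\Pi(\mu_\alpha-\nu_\alpha)=0,\qquad\alpha^\top D\alpha=0.$$
By (3), $\alpha$ is a point mass. If it sits on a source $s$, then (G2) gives $V=\{0\}$ and $x=\mu_s$, which was excluded. So it sits on some $u\in C$, and $x\in\mu_u+V$.

For $x'\in\mu_u+V$ near $x$, a move $(x',y',0)$ satisfies $y'-x'\perp V$ and $a_u(y')\le a_u(x')$. This forces $y'=x'$. Therefore, for each source $s\in J$, the affine function $a_s-b_s$ is nonnegative near $x$ on $\mu_u+V$.

If $V\ne\{0\}$, this function is nonconstant there by (G2), so it is positive at $x$. If $V=\{0\}$, its value is $D_{su}/2>0$. Hence $x$ is clean.

**(c)** The moves supplying $s$ at $y$ have visible protected sets $\{u:a_u(y)+\gamma<E\}$, which are nested. Choose such a move $(x_0,y,c_0)$ whose set $C$ is smallest. Let $J$ be its set of visible concepts other than $s$.

For $y'$ near $y$, every move $(x',y',c')$ supplying $s$ has all of $C$ visible. Otherwise, since these moves are bounded and (M1) and (M2) are closed conditions, a limit would contradict the choice of $C$. In particular $x'\in y'+V^\perp$.

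Define
$$g_0(x,y')=a_s(x)-b_s(y'),\qquad g_j(x,y')=b_j(y')-a_j(x)+g_0(x,y')\quad(j\in J).$$
As functions of $x$, $g_0$ is convex and each $g_j$ is affine. We have $b_j(y)<E_j$ for $j\in J$. So all these functions are nonpositive on moves supplying $s$ near $y$, by $c'\ge0$ and (M2).

Suppose they are all negative at $(x_1,y)$ for some $x_1\in y+V^\perp$. By convexity and (2), a point of $(x_0,x_1]$ close to $x_0$ gives the required triple.

Otherwise, there are $\lambda_0,\lambda_j\ge0$, not all zero, such that
$$\lambda_0g_0+\sum_{j\in J}\lambda_jg_j=\sum_j\alpha_j\big(a_j(x)-b_j(y)\big)\ge0\qquad(x\in y+V^\perp).$$
Here $\alpha_j=-\lambda_j$ on $J$ and $\alpha_s=\lambda_0+\sum_J\lambda_j>0$. We derive a contradiction.

If $\lambda_0=0$, the expression is affine in $x$ with gradient $-\mu_\alpha$. It is bounded below on $y+V^\perp$, so $\mu_\alpha\in V$. Since $\sum\alpha_j=0$ and $\alpha_s\neq0$, this contradicts (G0).

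We may thus normalize $\lambda_0=1$. By (4), the minimum of the expression over $x\in y'+V^\perp$, with $y'$ in place of $y$, is
$$\psi(y')=\tfrac12|\Pi(y'-\mu_\alpha)|^2-\tfrac12|y'-\nu_\alpha|^2+\tfrac14\alpha^\top D\alpha.$$
We have $\psi(y)\ge0$, while (C2) gives $\psi\le0$ near $y$. As in (b), it follows that
$$v:=y-\nu_\alpha\in V,\qquad\Pi(\mu_\alpha-\nu_\alpha)=0,\qquad\alpha^\top D\alpha=0.$$

For $v'\in V$ near $v$, we then have $\psi(\nu_\alpha+v')=0$, with unique minimizer $x=\mu_\alpha+v'$. A move supplying $s$ at $\nu_\alpha+v'$ must start at this minimizer and have $g_0=0$. Hence
$$|\mu_\alpha+v'-\mu_s|^2=|\nu_\alpha+v'-\nu_s|^2\quad\text{for all such }v'.$$
Differentiating in $v'$ gives $\Pi(\mu_s-\nu_s)=0$, so $V=\{0\}$ by (G2). Therefore $y=\nu_\alpha$ and $|\mu_\alpha-\mu_s|=|\nu_\alpha-\nu_s|$.

Now (4), evaluated at $(\mu_s,\nu_s)$, gives $\sum_J\lambda_jD_{sj}=0$. By (3), every $\lambda_j$ with $j\in J$ vanishes. So $y=\nu_s$, contrary to $b_s(y)>0$. $\square$

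**Choosing the regions.** Safety and sparing are open conditions when $y-x$ is held fixed. When $V_C=\{0\}$, they are open without that restriction. We make three choices, none depending on $n$ or on the weights.

- By (a), choose small open balls $T_s$ around $\mu_s$ and $T_s'$ around $\nu_s$, with the $T_s$ disjoint. Take them so small that every triple $(x,y,0)$ between their closures is safe and spares the other sources.
- The non-clean points outside $\bigcup T_s$ form a compact set. By (b), finitely many open balls cover it, and on the closure of each a fixed translation gives safe triples that spare all sources. For small $\eta>0$, these balls also cover
$$\Omega=\Big\{x\notin\textstyle\bigcup_sT_s:\ a_s(x)\le\min\{b_s(x)+\eta,\theta F\}\text{ for some }s\Big\}.$$
This defines a piecewise translation $H$ on $\Omega$.
- By (c), the compact set $\Omega_s=\{y\notin T_s':b_s(y)\le\theta F\}$ carries a piecewise translation $G_s$ with finitely many pieces. The triple $(G_s(y),y,c_s(y))$ is safe and spares the other sources, where $c_s(y)=b_s(y)-a_s(G_s(y))>0$.

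By compactness, all these strict inequalities hold with a uniform margin.

**The partial rule.** Given weights $w_s$, define $L$ as follows.

1. For each $s$ and each $y\in\Omega_s$, send $G_s(y)$ to $y$ with probability $w_s(y)e^{-nc_s(y)}$. Each input has boundedly many such destinations, so their total probability is uniformly $o(1)$.
2. With the remaining probability, send $x\in T_s$ to a sample from $w_sQ_s$ conditioned on $T_s'$, and send $x\in\Omega$ to $H(x)$.
3. At all other inputs, leave the remaining probability unassigned.

**Verification.** A translation with triple $(x,y,c)$ contributes density at most $2Z^{-1}e^{-n(a_j(x)+c)}$ of concept $j$ at $y$. The resampling from $T_s$ obeys the same bound, up to a polynomial factor, with $c=0$ and a supremum over $x\in T_s$. All these contributions are supported in a fixed bounded set.

Every triple satisfies
$$e^{-nc}m(x)\le k\,e^{-n\gamma}m(y).\tag{5}$$
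Since $\gamma$ is uniformly positive, $LM\le o(1)M$.

In a safe triple, the ratios $p_u/p_v$ for $u,v\in C$ agree at $x$ and $y$. Hence
$$\rho(x,y)\le2\sum_{u\notin C}\big(\pi_u(x)+\pi_u(y)\big).$$
By (5) and safety, $e^{-nc}m(x)\rho(x,y)\le e^{-n\theta E+o(n)}$. So the first integral in Lemma A.2 is at most $e^{-n\theta E+o(n)}$.

Where $\ell<1$, each source has $a_s>\theta F$ or $p_s\le e^{-n\eta}q_s$. So, for large $n$, the second integral is at most $P_s(a_s>\theta F)=e^{-n\theta F+o(n)}$.

Finally, the flow through $G_s$ gives source $s$ exactly the density $w_sq_s$ on $\Omega_s$. The resampling from $T_s$ gives it $(1+o(1))w_sq_s$ on $T_s'$. Every other flow spares $s$, and so contributes at most $o(1)Q_s$ plus mass $e^{-n\theta F+o(n)}$. The complement of $\Omega_s\cup T_s'$ also has $Q_s$-mass at most $e^{-n\theta F+o(n)}$. Therefore
$$LP_s=(w_s+o(1))Q_s+N_s,\qquad\|N_s\|\le e^{-n\theta F+o(n)},$$
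uniformly in the weights.

Since $F\le E$, Lemmas A.2 and A.1 give a rule with failure at most $e^{-n\theta F+o(n)}$ and side effect at most $e^{-n\theta E+o(n)}$. It moves a protected input with probability $o(1)$. Letting $\theta\uparrow1$ sufficiently slowly completes the proof. $\blacksquare$

### A.4 Proof of Corollary 4.5 (unavoidable side effect)

Let $0<E<E_0$, and write $t=t(s)$. For triples near $(\mu_s,\nu_s,0)$, we have $\underline a(y)=a_t(y)<a_t(x)$. For every protected $v\ne t$, we also have
$$a_v(x)>E,\qquad a_t(x)+a_v(y)-a_t(y)>E.$$
These inequalities give (M1), and (M2) for protected concepts. For small $F$, (M2) also holds for all sources other than $s$.

So, for small $F$, the triple $(x,\nu_s,0)$ is a move whenever $a_s(x)<F$. Likewise $(\mu_s,y,b_s(y))$ is a move whenever $b_s(y)<F$. At inputs where no source is visible, $(x,x,0)$ is a move. Hence $(F,E)$ is feasible, and Theorem 4.4 applies.

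Conversely, suppose the failure vanishes and the side effect is at most $e^{-n(E-o(1))}$. Most of $P_s$ starts within $n^{-1/4}$ of $\mu_s$ and ends within $n^{-1/4}$ of $\nu_s$. By pigeonholing over cubes, $(\mu_s,\nu_s,0)$ is a limit triple, so it satisfies (M1) by A.2.

By (G2), at most one protected concept is visible. If one is, (M1) makes it the protected concept nearest to $\nu_s$, namely $t$. Thus every protected $v\ne t$ satisfies
$$a_v(\mu_s)\ge E,\qquad a_v(\nu_s)+\gamma\ge E.$$
Since $\gamma\le a_t(\mu_s)$, we obtain $E\le E_0$. $\blacksquare$

### A.5 Proof of Corollary 4.6 (steering versus detection)

Take $F=E\le\Delta^2/2$. The moves $(\mu_s,y,b_s(y))$ give (C2). For (C1), take $y=x$ when the source is invisible, and $y=\nu_s$ when no protected concept is visible. It remains to treat inputs at which both the source and a protected concept are visible.

**Part 1.** There are no such inputs when $E=\Delta^2/8$. For slightly larger $E$, they lie near the midpoint of $[\mu_s,\mu_u]$, and $u$ is their only visible protected concept. Then $(x,y,0)$ is a move exactly when
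$$b_s(y)\le a_s(x),\qquad a_u(y)\le a_u(x),\qquad a_v(y)-a_u(y)\ge E-a_u(x)\quad(v\in U\setminus\{u\}).$$

At the midpoint, these conditions put $y$ in the interior of the Voronoi cell, with $|y-\nu_s|\le\Delta/2$. The cell is then at distance less than $\Delta/2$ from $\nu_s$.

Conversely, suppose that distance is less than $\Delta/2$. Choose an interior point $y$ of the cell with $|y-\mu_u|\le|y-\nu_s|<\Delta/2$. It works for all the remaining inputs once $E$ is close enough to $\Delta^2/8$.

**Part 2.** Assume $r=g-\sqrt{2gh+h^2}>0$, and take $E=r^2/2$. Note that $r\le g\le\Delta$.

For a remaining input $x$, let $y$ and $\bar\mu$ be the projections of $x$ and $\mu_s$ onto the affine hull of the protected centres. Then (M1) holds, and so does (M2) for protected concepts. Since $|x-y|<r$ and $|y-\bar\mu|<r\le g$,
$$|y-\nu_s|^2\le|y-\bar\mu|^2+2gh+h^2=|y-\bar\mu|^2+(g-r)^2\le|x-\mu_s|^2.$$
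This is (M2) for the source. $\blacksquare$

### A.6 Proof of Theorem 4.7 (error exponent of the deficiency)

Empirical distributions, or types, are sufficient statistics, so we may work with kernels between types. There are polynomially many types. Their probabilities are $e^{-na_j(x)+O(\log n)}$ and $e^{-nb_j(y)+O(\log n)}$, uniformly.

**Upper bound.** Repeat the proofs of (M2), (C1) and (C2) in A.2 with types in place of cubes. Both simplices are compact, and an input with no visible concept may be given any destination. This yields
$$\limsup_n-\tfrac1n\log\delta_n(R)\le F^*(R).$$

**Lower bound.** Let $R'>R$ and $\theta=R/R'$. Let $F'>0$ satisfy (C1) and (C2) at ratio $R'$, where the output functions are $b_j/\theta$. Fix $0<F<\theta F'$. In this proof, a triple spares $j$ if $a_j(x)+c>[b_j(y)]_F$.

By (C1), each $x$ has a destination $y$ with $\theta a_j(x)\ge[b_j(y)]_F$ for all $j$. The triple $(x,y,0)$ therefore spares every $j$ with $x\ne P_j$. If $x=P_s$, then $y=Q_s$.

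Next, suppose $0<b_s(y)\le F$. By (C2), there is $x_0$ with
$$\theta a_s(x_0)\le b_s(y),\qquad\theta(a_j-a_s)(x_0)\ge[b_j(y)]_F-b_s(y)\quad\text{for all }j.$$
Put $x=\theta x_0+(1-\theta)P_s$ and $c=b_s(y)-a_s(x)$. Then $c>0$. This follows from strict convexity if $x_0\neq P_s$, and from $b_s(y)>0$ otherwise. The function $a_j-a_s$ is affine and is positive at $P_s$ for $j\neq s$. Hence $(x,y,c)$ spares every $j\ne s$.

These are the three conclusions of Lemma A.3 without the safety requirement. Build $L$ as in A.3, with three changes:

- Let $\Omega$ be the whole complement of $\bigcup T_s$.
- Take $H$ and $G_s$ piecewise constant, and round their values to the nearest types.
- Send $G_s(y)$ to $y$ with probability $w_s(y)$ times the ratio of the output and input type probabilities under concept $s$.

The last probability is $e^{-n(c_s(y)+o(1))}$. The uniform margins absorb the rounding and the polynomial number of types. Thus $L$ is a Markov kernel for large $n$, and the final estimate in A.3 shows that it meets the hypothesis of Lemma A.1 with $\varepsilon'=e^{-nF+o(n)}$. That lemma used no Gaussian structure. Therefore
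$$\frac R{R'}F^*(R')\le\liminf_n-\tfrac1n\log\delta_n(R)\le\limsup_n-\tfrac1n\log\delta_n(R)\le F^*(R).$$

It follows that $F^*(R)/R$ is nonincreasing, so it has at most countably many discontinuities. At a point of right-continuity, let $R'\downarrow R$. $\blacksquare$
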